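# Sharp Sampling Periods for Detectability of Discretized Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz system that satisfies a linear matrix inequality (LMI) for detectability is known to remain detectable under fast sampling, if the linearizations of the discrete model are pointwise consistent with its own. We determine how fast the sampling must be in the worst case, in terms of the decay rate $\kappa$ of the LMI and the Lipschitz constant $L$ in its norm. Under a weaker, averaged form of consistency, we give a condition on the period that yields the discrete-time LMI and cannot be relaxed when $\kappa<2L$. For affine outputs with constant matrices, we then drop the consistency assumption and classify all irreducible Runge–Kutta methods. A negative weight can destroy detectability at arbitrarily small periods when $\kappa/L$ is small. The $\theta$-methods with $\theta\ge1/2$ preserve it at every period. Every other method has a critical period asymptotic to $\kappa/(cL^2)$ as $\kappa/L\to0$, with an explicit constant $c>0$. For exact sampling and the same outputs, we compute the critical period for all $\kappa<2L$. It is asymptotically twice the period up to which the discrete-time LMI is guaranteed to be feasible.

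## I. Introduction

An observer that runs on a computer is usually designed for a discrete-time (DT) model of a continuous-time (CT) plant. The design can only succeed if this model is detectable. The standard nonlinear notion of detectability is incremental input/output-to-state stability (i-IOSS), which is necessary for robustly stable estimation [2], [3]. It can be certified by LMIs on the linearizations, both in DT [4] and in CT [5].

Siriya, Schiller, Lopez and Müller [1] connected these two certificates. Their main theorem derives the DT LMI from the CT LMI for small sampling periods. It requires Lipschitz dynamics and a pointwise consistency condition on the Jacobians of the model. They verify this condition for the Euler method and, under an additional hypothesis, for a second-order Runge–Kutta (RK) method. This leaves open which schemes preserve detectability, and at which period it is actually lost.

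Other work on sampling concerns observers for approximate models [6], sufficient sampling bounds for particular observers [7], [8], and preservation of observability [9]. Without outputs, the question becomes one of contractivity. This was studied for the Euler method in [10], and for RK methods in the theory of algebraic stability and circle contractivity [11]–[14]. Detectability behaves differently. The exact flow and the Gauss methods preserve contractivity at every period, but we show that they can lose detectability at a finite one.

We know of no earlier sharp sampling bound for the systems considered in [1]. We provide three.

Firstly, we replace pointwise consistency by consistency with an average of Jacobians, and we find the optimal condition on the sampling period (Thm. 1). The resulting range contains that of [1, Thm. 1]. For affine outputs, every RK method with nonnegative weights satisfies the new hypothesis.

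Secondly, for affine outputs with constant matrices, we classify all irreducible RK methods (Thm. 2). In particular, no such method of order three or more preserves detectability at all periods.

Lastly, for exact sampling and affine outputs, we compute three sharp thresholds (Thm. 3). With constant output matrices, the last two separate feasibility of the DT LMI from detectability itself. All sharpness statements refer to the worst case over a class of systems.

*Notation.* We write $\|x\|_P^2=x^\top Px$. Operator norms are induced by the $P$-norm on states and the $Q$-norm on inputs, with $P,Q$ from Ass. 1. The Euclidean norm is $|\cdot|$. For a matrix $a$, $\mathrm{abs}(a)$ is its entrywise absolute value. The spectral radius is $\mathrm{spr}$, and $\mathbf 1$ is the vector of ones.

## II. Problem Setup

We study
$$\dot x=f(x,u,d),\qquad y=h(x,u,d),\tag{1}$$
with state $x\in\mathbb R^n$, unknown input $u$ and known parameter $d$. The maps $f,h$ are continuously differentiable. Let $A=\partial_xf$, $B=\partial_uf$, $C=\partial_xh$ and $D=\partial_uh$, and fix a set $\mathcal Z=\mathcal X\times\mathcal U\times\mathcal D$.

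**Assumption 1.** There are $P,Q,R\succ0$ and $\kappa,L,L_u>0$ such that, on $\mathcal Z$, we have $\|A\|\le L$, $\|B\|\le L_u$ and
$$2e^\top P(Ae+Bw)\le-\kappa\|e\|_P^2+\|w\|_Q^2+\|Ce+Dw\|_R^2\quad\text{for all }e,w.\tag{2}$$

Inequality (2) is the CT LMI, so Ass. 1 amounts to conditions 1 and 3 of [1, Thm. 1]. Some results also need one of the following assumptions. The first is the setting in which [1] passes from LMIs to i-IOSS.

**Assumption 2.** The sets $\mathcal X,\mathcal U$ are convex, and $h(x,u,d)=C(d)x+D(d)u+h_0(d)$.

**Assumption 3.** Ass. 2 holds with $C,D$ independent of $d$.

A discretization with period $\tau$ is a model $x^+=F_\tau(x,u,d)$ with the same output map. Its linearizations are $\tilde A=\partial_xF_\tau$ and $\tilde B=\partial_uF_\tau$.

**Definition 1 (DT LMI [4]).** The DT LMI holds with $\tilde P\succ0$, $\tilde Q,\tilde R\succeq0$ and $\eta\in[0,1)$ if
$$\|\tilde Ae+\tilde Bw\|_{\tilde P}^2\le\eta\|e\|_{\tilde P}^2+\|w\|_{\tilde Q}^2+\|Ce+Dw\|_{\tilde R}^2\quad\text{for all }e,w.\tag{3}$$

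The *exact discretization* is the time-$\tau$ flow of (1) with $u,d$ held constant. An $s$-stage *RK method* $(a,b)$, with $\sum_ib_i=1$, is
$$x^{(i)}=x+\tau\sum_ja_{ij}f(x^{(j)},u,d),\qquad x^+=x+\tau\sum_ib_if(x^{(i)},u,d).\tag{4}$$

A step from a point of $\mathcal Z$ is *admissible* if its stages, or its flow segment, lie in $\mathcal X$. This is no restriction when $\mathcal X=\mathbb R^n$. A *trajectory* is a finite sequence in $\mathcal Z$ joined by admissible steps. If (4) has several solutions, all are allowed.

**Definition 2 (Detectability).** For two trajectories with the same parameter sequence, let $e_k,w_k,\Delta y_k$ be the differences of their states, inputs and outputs. The model is *exponentially i-IOSS* if there are $c_0>0$ and $\eta\in(0,1)$ such that all such pairs satisfy
$$|e_k|^2\le c_0\Big(\eta^k|e_0|^2+\sum_{j=0}^k\eta^{k-j}\big(|w_j|^2+|\Delta y_j|^2\big)\Big).\tag{5}$$
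It is *undetectable* if no $\beta\in\mathcal{KL}$ gives $|e_k|\le\beta(|e_0|,k)$ for all pairs with $w\equiv0$ and $\Delta y\equiv0$.

**Remark 1.** An undetectable model is not i-IOSS in any of the usual senses. If the step is Lipschitz in $(x,u)$, the term $j=k$ can be removed by applying (5) at time $k-1$. Under Ass. 1–2, this is the case for the exact discretization and for explicit RK methods.

**Definition 3 (Critical period).** For $0<\kappa<2L$, let $\Sigma(\kappa,L)$ be the class of systems, of any dimension, that satisfy Ass. 1 and 3 with these constants. The *critical period* $\tau^*(\kappa,L)$ of a scheme is the supremum of all $\bar\tau\ge0$ such that every system in $\Sigma(\kappa,L)$ has an exponentially i-IOSS discretization for all $\tau\in(0,\bar\tau)$.

Little is lost by assuming $\kappa<2L$, since $\kappa>2L$ in (2) forces $C$ to be injective.

## III. Results

Sec. III-A sharpens the main theorem of [1] for general schemes and outputs. Sec. III-B classifies RK methods, and Sec. III-C treats exact sampling. The proofs are in the appendix.

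### A. Optimal preservation of the LMI conditions

For $(x,u,d)\in\mathcal Z$, consider the points $x'\in\mathcal X$ with $(C,D)(x',u,d)=(C,D)(x,u,d)$. Let $\mathcal H(x,u,d)$ be the closed convex hull of the pairs $(A,B)(x',u,d)$ over these points.

**Definition 4 (Consistency on average).** The model $F_\tau$ is *$(\rho,\rho_u)$-consistent on average* at $(x,u,d)$ if some $(\bar A,\bar B)\in\mathcal H(x,u,d)$ satisfies
$$\|(\tilde A-I)/\tau-\bar A\|\le\rho,\qquad\|\tilde B/\tau-\bar B\|\le\rho_u.\tag{6}$$

The pointwise consistency of [1] is the special case $(\bar A,\bar B)=(A,B)(x,u,d)$.

**Theorem 1.** *Let $\tau>0$, $\rho,\rho_u\ge0$ and $g=\max\{0,\,1-\kappa\tau+L^2\tau^2\}^{1/2}$.*

1. *Suppose that Ass. 1 holds and*
$$g+\tau\rho<1.\tag{7}$$
*Then the DT LMI holds at all points where $F_\tau$ is $(\rho,\rho_u)$-consistent on average, with $\tilde P=P$ and*
$$\begin{aligned}\eta&=(1+\delta)\big(g^2+\tau^2(\varepsilon L^2+(1+\varepsilon)\rho^2/\delta)\big),\\ \tilde Q&=(1+\delta)\tau\big(1+(1+1/\varepsilon)\tau(L_u^2+\rho_u^2/\delta)\big)Q,\\ \tilde R&=(1+\delta)\tau R.\end{aligned}\tag{8}$$
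*Here $\varepsilon,\delta>0$ are any numbers for which $\eta<1$. They exist because $\inf_{\varepsilon,\delta}\eta=(g+\tau\rho)^2$.*

2. *If $\kappa<2L$ and (7) fails, some linear system in $\Sigma(\kappa,L)$ has an undetectable linear model that satisfies (6) with $(\bar A,\bar B)=(A,B)$.*

**Remark 2.** Let $L_f$, $\rho_{\rm S}$, $\alpha$ and $\tau_1$ be the Lipschitz constant, consistency modulus, error function and sampling bound of [1, Thm. 1]. Under the hypotheses of that theorem, we may take $L=\mathrm{cond}(P)^{1/2}L_f$ and $\rho=\mathrm{cond}(P)^{1/2}\rho_{\rm S}(\tau)$. Then $\alpha(\tau)\ge\tau L^2+4\rho+4\tau\rho^2$. For $\tau<\tau_1$ we have $g<1$, and hence
$$(g+\tau\rho)^2<1-\kappa\tau+\tau\alpha(\tau)<1.$$
Thus Thm. 1 covers every period covered by [1], with a smaller factor $\eta$.

The supply matrices agree with those of [1] to leading order. Indeed, suppose $\sigma=\tau+\rho+\rho_u\to0$, and choose $\delta=\tau\sigma$ and $\varepsilon=\sqrt\sigma$. Then $(1-\eta)/\tau\to\kappa$, $\tilde Q/\tau\to Q$ and $\tilde R/\tau\to R$.

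For affine outputs, Def. 4 holds for RK methods with nonnegative weights without any further regularity.

**Lemma 1.** *Let Ass. 1–2 hold, $b\ge0$ and $\tau L\,\mathrm{spr}(\mathrm{abs}(a))<1$. Put*
$$\nu=\sum_{k\ge1}(\tau L)^k\,b^\top\mathrm{abs}(a)^k\mathbf 1.\tag{9}$$
*Then (4) is $(L\nu,L_u\nu)$-consistent on average at every admissible step. If $g+\tau L\nu<1$, any two admissible steps with the same $d$ also satisfy*
$$\|e^+\|_P^2\le\eta\|e\|_P^2+\|w\|_{\tilde Q}^2+\|\Delta y\|_{\tilde R}^2$$
*with the data (8). In particular, the model is exponentially i-IOSS.*

**Remark 3.** Def. 4 is strictly weaker than pointwise consistency. Take $f(x)=x+\sin x$, which is discussed in [1], and $h(x)=x$. For the explicit midpoint method (RK2),
$$(\tilde A-1)/\tau-A=\cos\big(x+\tau f(x)/2\big)-\cos x+O(\tau).$$
At the multiple of $2\pi$ nearest to $2\pi/\tau$, this tends to $-2$. So [1, Thm. 1] does not apply on $\mathbb R$, while Lem. 1 does.

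### B. Classification of Runge–Kutta methods

A method is *reducible* if its stages can be partitioned into fewer than $s$ groups such that, for each group $\mathcal G$, the sum $\sum_{j\in\mathcal G}a_{ij}$ depends only on the group of $i$ [13]. Merging each group then gives a method with fewer stages, so we consider irreducible methods.

We call $(a,b)$ a *$\theta$-method* if $a_{ij}=\theta b_j$ whenever $b_i\ne0$. Its steps satisfy
$$x^+=x+\tau f\big((1-\theta)x+\theta x^+,u,d\big).$$
The values $\theta=1/2$ and $\theta=1$ give the implicit midpoint and implicit Euler methods.

For $b\ge0$, let $c=c(a,b)\ge0$ be the maximum of
$$J(p,q)=\Big|\sum_ib_iq_i\Big|^2+2\sum_ib_i\Big(\sqrt{1-|q_i|^2}\,\Big|\sum_ja_{ij}p_j\Big|-\Big\langle q_i,\sum_ja_{ij}q_j\Big\rangle\Big)\tag{10}$$
over $p_i,q_i\in\mathbb R^s$ with $|p_i|^2+|q_i|^2\le1$ and $\sum_ib_ip_i=0$.

**Theorem 2.** *Consider an irreducible RK method and $0<\kappa<2L$.*

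1. *Let $b_+$ and $-b_-$ be the sums of the positive and of the negative weights. If $\kappa/(2L)<b_-/b_+$, then $\tau^*=0$. Moreover, a single system in $\Sigma(\kappa,L)$ has undetectable discretizations along a sequence $\tau_j\to0$.*

2. *If $b\ge0$ and $c>0$, then $\tau^*>0$ and*
$$\lim_{\kappa/L\to0}\frac{L^2}{\kappa}\,\tau^*(\kappa,L)=\frac1c.$$

3. *If $b\ge0$, then $c=0$ if and only if the method is a $\theta$-method with $\theta\ge1/2$. In that case $\tau^*=\infty$.*

A $\theta$-method has order at most two. Hence every irreducible method of higher order has $\tau^*=O(\kappa/L^2)$ as $\kappa/L\to0$. The following values are derived in the appendix.

| Method | Euler | RK2 | Classical RK4 | 2-stage Gauss | 2-stage Radau IIA |
|---|---|---|---|---|---|
| $c$ | $1$ | $2$ | $1$ | $1/\sqrt3$ | $1/3$ |

**Remark 4.** The terms of (10) without $p$ equal $-\sum_{i,j}m_{ij}\langle q_i,q_j\rangle$, where $m_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j$ is the algebraic stability matrix [11]. The term with $p$ is specific to detectability. It describes an error that becomes visible in the output between two samples and is invisible again at the second one.

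### C. Exact sampling

Let $0<\kappa<2L$, and define $\gamma\in(0,\pi/2)$ by $\sin\gamma=\kappa/(2L)$. Let $\varphi^*$ be the unique root in $(\gamma,\pi/4+\gamma/2)$ of
$$\cos(2\varphi-\gamma)=\cos\gamma\,\exp(-2\varphi\tan\gamma).\tag{11}$$
Define
$$\tau_{\rm I}=\frac{\operatorname{artanh}(\sin\gamma)}{L},\qquad\tau_{\rm II}=2\tau_{\rm I},\qquad\tau_{\rm III}=\frac{\tau_{\rm I}}2+\frac{\varphi^*}{L\cos\gamma}+\frac{\operatorname{artanh}(\sin(2\varphi^*-\gamma))}{2L}.\tag{12}$$

**Theorem 3.** *The exact discretization has the following properties.*

1. *Under Ass. 1–2 and for $\tau<\tau_{\rm I}$, the DT LMI holds at all admissible steps with $\tilde P=P$, and the model is exponentially i-IOSS. For each $\tau>\tau_{\rm I}$, some system satisfying Ass. 1–2 has an undetectable discretization.*

2. *For every system in $\Sigma(\kappa,L)$ and $\tau<\tau_{\rm II}$, the DT LMI holds at all admissible steps with some $\tilde P$. For each $\tau>\tau_{\rm II}$, it is infeasible for some system in $\Sigma(\kappa,L)$.*

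3. *The critical period is $\tau^*=\tau_{\rm III}$. For each $\tau>\tau_{\rm III}$, some system in $\Sigma(\kappa,L)$ has an undetectable discretization.*

*As $\kappa/L\to0$, the three thresholds are asymptotic to $\kappa/(2L^2)$, $\kappa/L^2$ and $2\kappa/L^2$.*

**Remark 5.** A detectable linear time-invariant system with $\|A\|\le L$ stays detectable for all $\tau<\pi/L$, because its eigenvalues cannot alias [15]. Part 3 shows that no such bound, independent of $\kappa$, exists for nonlinear systems. The counterexample for part 3 does not need the parameter $d$.

## IV. Example

We return to the reactor used in [1],
$$\dot x_1=-2k_1x_1^2+2k_2x_2+u_1,\qquad\dot x_2=k_1x_1^2-k_2x_2+u_2,\qquad y=x_1+x_2+u_3,$$
with $k_1=0.16$, $k_2=0.0064$ and $\mathcal X=[0.1,0.5]^2$. Choose $\|e\|_P^2=e_1^2+(e_1+e_2)^2$. In the coordinates $(x_1,x_1+x_2)$,
$$A=\begin{bmatrix}2\\1\end{bmatrix}\begin{bmatrix}-(2k_1x_1+k_2)&k_2\end{bmatrix}.$$
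Hence $\|A\|\le0.375=L$, and $2e^\top PAe\le-0.1536\|e\|_P^2$ on $\ker C$. By Young's inequality, (2) holds with $\kappa=0.15$ and large $Q,R$.

Here $\mathrm{cond}(P)>6.85$ and $L_f\ge1$. With this certificate, the bound of [1] is therefore below $0.022$ for every scheme. With the same certificate, and for admissible steps, we obtain the following guarantees.

- Thm. 1 and Lem. 1 give the DT LMI for $\tau\le1.06$ with Euler, $\tau\le0.53$ with RK2, and $\tau\le0.5$ with RK4.
- Thm. 2 gives exponential i-IOSS of the implicit midpoint model for every $\tau$.
- Thm. 3 gives $\tau_{\rm I}\approx0.54$, $\tau_{\rm II}\approx1.08$ and $\tau_{\rm III}\approx2.16$ for exact sampling.

## V. Conclusion

We found the optimal sampling condition under which a consistent scheme inherits the LMI for detectability. For affine outputs with constant matrices, we classified the irreducible RK methods and computed the critical period of exact sampling.

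Two limitations remain. The finite, positive critical periods in Thm. 2 are determined only to leading order in $\kappa/L$, although Lem. 1 gives explicit lower bounds. Also, only Thm. 1 covers nonlinear outputs.

## Appendix

By linear changes of coordinates, we assume $P,Q,R$ are identity matrices. By rescaling time, we may set $L=1$ when convenient.

Given $C,D$, call a pair $(A,B)$ *certified* if it satisfies (2) and the two norm bounds. The certified pairs form a compact convex set. Under Ass. 2, the integral mean value theorem gives
$$f(x,u,d)-f(\tilde x,\tilde u,d)=\bar A(x-\tilde x)+\bar B(u-\tilde u)$$
with a certified pair $(\bar A,\bar B)$. So both the linearization of an admissible step and the difference of two admissible steps satisfy, with certified coefficients,
$$E_i=e+\tau\sum_ja_{ij}(A_jE_j+B_jw),\qquad e^+=e+\tau\sum_ib_i(A_iE_i+B_iw)\tag{13}$$
for an RK method, or
$$\dot e(t)=A(t)e(t)+B(t)w,\qquad e(0)=e,\qquad e^+=e(\tau)\tag{14}$$
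for the exact discretization. When these equations are uniquely solvable, we write $e^+=\Phi e+\Gamma w$. A bound of the form (3) for $(\Phi,\Gamma)$ thus gives both the DT LMI and, by iteration, (5).

For a subspace $\mathcal N$ with orthogonal projection $\Pi$, define the compact convex set
$$\mathcal A(\kappa,L,\mathcal N)=\{A:\ \|A\|\le L,\ \ 2\langle v,Av\rangle\le-\kappa|v|^2\text{ for all }v\in\mathcal N\}.$$
Every certified $A$ lies in $\mathcal A(\kappa,L,\ker C)$. Conversely, let $A\in\mathcal A(\kappa',L,\mathcal N)$ with $\kappa'>\kappa$, and let $C=I-\Pi$. Then
$$2\langle e,Ae\rangle+\kappa|e|^2\le-(\kappa'-\kappa)|\Pi e|^2+4L|\Pi e||Ce|+(2L+\kappa)|Ce|^2\le r|Ce|^2,\tag{15}$$
where $r=4L^2/(\kappa'-\kappa)+2L+\kappa$. So (2) holds with $P=I$, $B=0$, $D=0$ and $R=rI$.

### Proof of Thm. 1

Every $(\bar A,\bar B)\in\mathcal H(x,u,d)$ is certified. Write $\tilde Ae+\tilde Bw=z+z'$, where $z=e+\tau(\bar Ae+\bar Bw)$. By (6), $|z'|\le\tau(\rho|e|+\rho_u|w|)$. Expanding $|z|^2$ and using (2) and Young's inequality gives
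$$|z|^2\le(g^2+\varepsilon\tau^2L^2)|e|^2+\tau\big(1+(1+1/\varepsilon)\tau L_u^2\big)|w|^2+\tau|Ce+Dw|^2,$$
$$|z'|^2\le\tau^2\big((1+\varepsilon)\rho^2|e|^2+(1+1/\varepsilon)\rho_u^2|w|^2\big).$$
Now $|z+z'|^2\le(1+\delta)(|z|^2+|z'|^2/\delta)$ yields (8). Letting $\varepsilon\to0$ and minimizing over $\delta$ gives the stated infimum.

For part 2, identify $\mathbb R^2$ with $\mathbb C$. Let $A$ be multiplication by $-\kappa/2+\mathrm i\sqrt{L^2-\kappa^2/4}$, and let $f=Ax$ and $h=0$. Then Ass. 1 holds, and $I+\tau A$ is a rotation multiplied by $g>0$. The model $F_\tau=(1+\tau\rho/g)(I+\tau A)x$ satisfies (6). It multiplies every distance by $g+\tau\rho\ge1$, so it is undetectable. ∎

### Proof of Lem. 1

In (13), put $\sigma=L|e|+L_u|w|$ and $\ell_i=|E_i-e|$. Then $\ell\le\tau\,\mathrm{abs}(a)(\sigma\mathbf 1+L\ell)$ componentwise. The matrix $I-\tau L\,\mathrm{abs}(a)$ has a nonnegative inverse, so
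$$L\ell\le\sigma\sum_{k\ge1}\big(\tau L\,\mathrm{abs}(a)\big)^k\mathbf 1.$$
Taking $e=0$ and $w=0$ shows that (13) is uniquely solvable and that admissible stages are unique. The implicit function theorem then makes $F_\tau$ locally well defined and continuously differentiable.

With $(\bar A,\bar B)=\sum_ib_i(A_i,B_i)$, we obtain
$$|e^+-e-\tau(\bar Ae+\bar Bw)|\le\tau L\,b^\top\ell\le\tau\nu(L|e|+L_u|w|).$$
For the linearization, this is (6). For a difference of two steps, $(\bar A,\bar B)$ is certified, so the computation in the proof of Thm. 1 applies. ∎

### Two auxiliary lemmas

Up to margins, the next two lemmas reduce detectability to one question: can a step take a vector of $\ker C$ back to $\ker C$ without shortening it?

**Lemma 2.** *Let Ass. 3 hold. Suppose all differences of steps satisfy $e^+=\Phi e+\Gamma w$, with $\Phi$ in a compact set $\mathcal T$ and $\Gamma$ bounded. Suppose also that $|\Phi v|<1$ whenever $\Phi\in\mathcal T$, $|v|=1$ and $v,\Phi v\in\ker C$. Then the model is exponentially i-IOSS.*

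*Proof.* There are $\eta_0<1$ and $r$ such that
$$|\Phi e|^2\le\eta_0|e|^2+r(|Ce|^2+|C\Phi e|^2)$$
for all $\Phi\in\mathcal T$ and all $e$. Otherwise, take violating pairs $(\Phi_j,e_j)$ with $|e_j|=1$ for $\eta_0=1-1/j$ and $r=j$. Any limit point of these pairs contradicts the hypothesis.

We have $Ce=\Delta y-Dw$ and $C\Phi e=\Delta y^+-Dw^+-C\Gamma w$. Young's inequality therefore gives $\eta\in(0,1)$ and $r'$ with
$$|e^+|^2\le\eta|e|^2+r'\big(|w|^2+|\Delta y|^2+|w^+|^2+|\Delta y^+|^2\big).\tag{16}$$
Iterating (16) gives (5). ∎

**Lemma 3.** *Let $\kappa'>\kappa$ and $L'<L$. Consider either (13) for an irreducible method, or (14) with smooth $\tau$-periodic $A(\cdot)$. Suppose the coefficients lie in $\mathcal A(\kappa',L',\mathcal N)$, and a solution with $w=0$ takes a unit vector $v\in\mathcal N$ to $v^+\in\mathcal N$ with $|v^+|>1$. Then some system in $\Sigma(\kappa,L)$, with $\mathcal X$ the whole space, has an undetectable discretization at period $\tau$.*

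*Proof.* We first build a measured clock that selects the coefficients. For (14), take the scalar field $V=1$ and $M(\zeta)=A(\zeta)$.

For (13), we construct a smooth $V:\mathbb R^s\to\mathbb R^s$ with $\|V'\|\le L'$, and pairwise distinct points $\zeta_i$ with $\zeta_i=\tau\sum_ja_{ij}V(\zeta_j)$. Separating stages in this way is familiar from the theory of B-stability [13], [14].

Start with $V_1=1$, which fixes the first coordinate of each $\zeta_i$. Given $k$ coordinates, group the stages on which they agree. If there are fewer than $s$ groups, irreducibility gives a group $\mathcal G$ and stages $i,i'$ in a common group with $\sum_{j\in\mathcal G}a_{ij}\ne\sum_{j\in\mathcal G}a_{i'j}$. Let $V_{k+1}$ be a bump function of the first $k$ coordinates, with gradient at most $L'/s$. Choose it nonzero at the point of $\mathcal G$ and zero at the points of the other groups. The new coordinate then separates $i$ from $i'$. After at most $s$ coordinates all stages are separated, and we set any remaining components to zero.

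Using bumps with disjoint supports, choose a smooth $M:\mathbb R^s\to\mathcal A(\kappa',L',\mathcal N)$ with bounded derivative and $M(\zeta_i)=A_i$.

In both cases, write $v^+=\lambda e^Sv$, where $|\lambda|>1$ and $S$ is skew-symmetric with range in $\mathcal N$. Conjugation by $e^{tS}$ preserves $\mathcal A(\kappa',L',\mathcal N)$.

Let $\chi$ be a smooth, compactly supported function with values in $[0,1]$, equal to $1$ on the unit ball, and with $|z||\nabla\chi(z)|\le\varepsilon$. A slowly varying function of $\log|z|$ has these properties. With state $(\xi,z)$, parameter $(d_1,d_2)$ and $\zeta=(\xi-d_1)/\omega$, define
$$\dot\xi=\omega V(\zeta),\qquad\dot z=\chi(z)\,e^{d_2S}M(\zeta)e^{-d_2S}z-(1-\chi(z))L'z,\qquad y=(\xi,(I-\Pi)z).$$

The set $\mathcal A(\kappa',L',\mathcal N)$ is nonempty, so $\kappa'\le2L'$ and the set contains $-L'I$. By convexity, the Jacobian of our system is an element of $\mathcal A(\kappa',L',\{0\}\times\mathcal N)$ plus an error of norm at most $2L'\varepsilon+O(1/\omega)$. For small $\varepsilon$ and large $\omega$, it lies in $\mathcal A((\kappa+\kappa')/2,L,\{0\}\times\mathcal N)$. By (15), the system belongs to $\Sigma(\kappa,L)$.

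At step $k$, choose the parameter $(\xi_k,k)$. Then $z_k\equiv0$ gives one trajectory. A second trajectory, with the same $\xi_k$, is $z_k=\delta\lambda^ke^{kS}v$. It is valid as long as the scaled stages or flow segment lie in the unit ball, that is, as long as $|z_k|\le r_0$ for some $r_0>0$ independent of $\delta$. The two trajectories have equal outputs, and their distance grows from any small $\delta$ to more than $r_0$. So the model is undetectable.

For (14) with $v^+$ parallel to $v$, we can take $S=0$. By periodicity, the parameter can then be kept at zero, starting from $\xi_0=0$. ∎

### Proof of Thm. 2

**Part 1.** Choose $\kappa'>\kappa$ and $L'<L$ with $\kappa'b_+/2<L'b_-$. On $\mathcal N=\mathbb R$, put $A_i=-\kappa'/2$ if $b_i\ge0$, and $A_i=-L'$ otherwise. For small $\tau$,
$$\Phi=1+\tau(L'b_--\kappa'b_+/2)+O(\tau^2)>1.$$
Lem. 3 gives counterexamples $f_j$ for periods $\tau_j\to0$. They share their state space, output map and matrices $P,Q,R$.

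Let $(\pi_j)$ be a smooth, locally finite partition of unity on $\mathbb R$ with $\pi_j(j)=1$. With an extra parameter $d_3$, the system $f=\sum_j\pi_j(d_3)f_j$ lies in $\Sigma(\kappa,L)$. It is undetectable at every $\tau_j$.

**Part 2, lower bound.** Lem. 1 gives $\tau^*>0$, since $\nu=O(\tau)$. Now set $L=1$ and $\mathcal N=\ker C$. The $O$-constants in this paragraph depend only on $(a,b)$. For small $\tau$, the matrices $\Phi$ generated by $A_i\in\mathcal A(\kappa,1,\mathcal N)$ form a compact set, and $\Gamma$ is bounded.

Suppose the hypothesis of Lem. 2 fails. Then $|\Phi v|\ge1$ and $\Phi v\in\mathcal N$ for some unit $v\in\mathcal N$. Expanding (13) gives
$$\Phi v=v+\tau\sum_ib_iA_iv+\tau^2\sum_{i,j}b_ia_{ij}A_iA_jv+O(\tau^3),$$
and therefore
$$0\le2\sum_ib_i\langle v,A_iv\rangle+\tau\Big(\Big|\sum_ib_iA_iv\Big|^2+2\sum_{i,j}b_ia_{ij}\langle A_i^\top v,A_jv\rangle\Big)+O(\tau^2).\tag{17}$$

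Put $q_i=\Pi A_iv$ and $p_i=(I-\Pi)A_iv$. Then $|p_i|^2+|q_i|^2\le1$. Also $\sum_ib_ip_i=O(\tau)$, because $\Phi v\in\mathcal N$.

Each $\langle v,A_iv\rangle$ is negative, so (17) forces $\langle v,A_iv\rangle=O(\tau)$ whenever $b_i>0$. The matrix $S_i=-\Pi(A_i+A_i^\top)\Pi$ satisfies $0\preceq S_i\preceq2I$, so $|S_iv|^2\le2\langle v,S_iv\rangle=O(\tau)$ for these $i$. Since $|A_i^\top v|\le1$, it follows that
$$\Pi A_i^\top v=-q_i+O(\tau^{1/2}),\qquad|(I-\Pi)A_i^\top v|\le\sqrt{1-|q_i|^2}+O(\tau^{1/4}).$$
Inserting this and $2\langle v,A_iv\rangle\le-\kappa$ into (17) gives $\kappa/\tau\le J(p,q)+O(\tau^{1/4})$.

The value of $J$ depends only on the Gram matrices of $p$ and of $q$, so we may regard these vectors as elements of $\mathbb R^s$. Subtract $\sum_jb_jp_j$ from each $p_i$, and divide all vectors by a factor $1+O(\tau)$. This makes $(p,q)$ feasible and changes $J$ by $O(\tau^{1/2})$. Hence $\kappa/\tau\le c+O(\tau^{1/4})$.

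For any $c'>c$ and small $\kappa$, this is impossible when $\tau<\kappa/c'$. Lem. 2 thus gives $\liminf\tau^*/\kappa\ge1/c$.

**Part 2, upper bound.** Keep $L=1$ and fix $c'\in(0,c)$. Choose $\sigma\in(0,1)$ and $c''$ with $c'<c''<\sigma^2c$. Let $(p,q)$ maximize $J$, and choose unit vectors $n_i$ with $\langle n_i,\sum_ja_{ij}p_j\rangle=|\sum_ja_{ij}p_j|$.

In $\mathbb R\times\mathbb R^s\times\mathbb R^s$, let $\mathcal N=\mathbb R\times\mathbb R^s\times\{0\}$ and
$$v=(1,0,0),\qquad k_i=(0,q_i,p_i),\qquad l_i=\big(0,-q_i,\sqrt{1-|q_i|^2}\,n_i\big).$$
The matrix $A_i^0=\sigma(k_iv^\top+vl_i^\top)$ has norm at most $\sigma$, and its quadratic form vanishes on $\mathcal N$. Define
$$\beta_i=\sigma^2\sum_ja_{ij}\langle l_i,k_j\rangle-\frac{c''}2,\qquad K_i=\sigma k_i+\tau\beta_iv,\qquad E_i=v+\tau\sum_ja_{ij}K_j.$$
Substitution gives $(A_i^0-\frac12c''\tau I)E_i=K_i+O(\tau^2)$. Since $|E_i|\to1$, a rank-one correction of size $O(\tau^2)$ turns $A_i^0-\frac12c''\tau I$ into a matrix $A_i$ with $A_iE_i=K_i$. For small $\tau$,
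$$A_i\in\mathcal A\big(\tfrac12(c'+c'')\tau,\ \tfrac12(1+\sigma),\ \mathcal N\big).$$

The vectors $E_i$ solve (13) with $e=v$ and $w=0$. The resulting $v^+=v+\tau\sum_ib_iK_i$ lies in $\mathcal N$, because $\sum_ib_ip_i=0$. Moreover,
$$|v^+|^2=\Big(1+\tau^2\sum_ib_i\beta_i\Big)^2+\tau^2\sigma^2\Big|\sum_ib_iq_i\Big|^2\ge1+\tau^2(\sigma^2c-c'')>1.$$
Lem. 3 with $\kappa=c'\tau$ gives $\tau^*\le\kappa/c'$ for all small $\kappa$. Letting $c'\uparrow c$ completes part 2.

**Part 3.** Suppose $c=0$. Taking $q=0$ in (10) shows that, for $b_i>0$, the $i$th row of $a$ annihilates every vector orthogonal to $b$. So $a_{ij}=\theta_ib_j$ for some $\theta_i$. Taking $p=0$ and scalar $q_i$ then gives
$$\Big(\sum_{b_i>0}b_iq_i\Big)\Big(\sum_{b_i>0}b_i(1-2\theta_i)q_i\Big)\le0\quad\text{for all }q.$$
The second linear form must be a nonpositive multiple of the first. Hence all $\theta_i$ equal one number $\theta\ge1/2$. Conversely, a $\theta$-method has $J=(1-2\theta)|\sum_ib_iq_i|^2$, so $c=0$ when $\theta\ge1/2$.

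Now let $\theta\ge1/2$ and $\tau>0$. Put $e_\theta=(1-\theta)e+\theta e^+$. Then $e^+-e=\tau(\bar Ae_\theta+\bar Bw)$ for a certified pair. The classical energy identity for this method, together with (2), gives
$$|e^+|^2-|e|^2=2\langle e_\theta,e^+-e\rangle-(2\theta-1)|e^+-e|^2\le\tau\big(-\kappa|e_\theta|^2+|w|^2+|Ce_\theta+Dw|^2\big).$$
Since $e^+=e_\theta+(1-\theta)\tau(\bar Ae_\theta+\bar Bw)$, there is a constant $\Lambda>0$ with $|e^+|^2\le\Lambda(|e_\theta|^2+|w|^2)$. Therefore
$$(1+\tau\kappa/\Lambda)|e^+|^2\le|e|^2+\tau(1+\kappa)|w|^2+\tau|Ce_\theta+Dw|^2.$$
Finally, $Ce_\theta+Dw=(1-\theta)\Delta y+\theta(\Delta y^+-Dw^++Dw)$. This gives (16), and hence (5). ∎

**The tabulated constants.** Euler is the $\theta$-method with $\theta=0$, so $c=1$. For RK2,
$$J=|q_2|^2+\sqrt{1-|q_2|^2}\,|p_1|-\langle q_1,q_2\rangle\le2,$$
with equality for unit vectors $q_1=-q_2$.

For RK4, introduce the unit vectors $z_i=((-1)^iq_i,\sqrt{1-|q_i|^2})$ and put $\delta_i=z_i-z_{i+1}$. Then
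$$J\le\tfrac1{36}|\delta_1-\delta_2+\delta_3|^2+\tfrac13\sum_{i=1}^3\langle z_i,z_{i+1}\rangle\le1-\tfrac1{12}\sum_{i=1}^3|\delta_i|^2\le1.$$
Equality holds when all $z_i$ coincide and $|q_i|=1$.

The Gauss and Radau IIA methods have $(m_{ij})\succeq0$, so $q=0$ is optimal by Rem. 4. The constraint on $p$ then leaves one direction. The scalar maximizers are $p=(1,-1)$ and $p=(1/3,-1)$, which give $1/\sqrt3$ and $1/3$.

### Proof of Thm. 3

Set $L=1$, $m=\sin\gamma$ and $\varphi_\infty=\pi/4+\gamma/2$. On $[0,\varphi_\infty)$, define
$$T_+(\varphi)=\int_0^\varphi\frac{\mathrm d\psi}{\cos(2\psi-\gamma)},\qquad G_+(\varphi)=\int_0^\varphi\tan(2\psi-\gamma)\,\mathrm d\psi,$$
$$T(\varphi)=T_+(\varphi)+\frac{\varphi}{\cos\gamma},\qquad G(\varphi)=G_+(\varphi)-\varphi\tan\gamma,\qquad\lambda_0(\varphi)=\frac{\sin(\varphi-\gamma)}{\cos\varphi}.$$
Both $T_+$ and $T$ increase from $0$ to $\infty$, and $\lambda_0=\cos\gamma\tan\varphi-m$ increases from $-m$ to $1$. Direct differentiation gives
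$$\frac{\mathrm dG_+}{\mathrm dT_+}=\sin(2\varphi-\gamma)\ge\lambda_0(\varphi),\qquad\frac{\mathrm d(G_++\log\cos\varphi)}{\mathrm dT_+}=\frac{\mathrm dG}{\mathrm dT}=\lambda_0(\varphi).\tag{18}$$
These slopes increase with $\varphi$. So $G_+$ and $G_++\log\cos\varphi$ are convex functions of $T_+$, and $G$ is a convex function of $T$.

The function $G$ starts at $0$, decreases on $(0,\gamma)$, and then increases to $\infty$. Its unique positive zero is the root $\varphi^*$ of (11), and $T(\varphi^*)=\tau_{\rm III}$. This zero is simple, so $\tau_{\rm III}$ depends continuously on $(\kappa,L)$.

These functions describe the planar motions generated by the orthogonal matrices
$$A_+=\begin{bmatrix}-m&\cos\gamma\\\cos\gamma&m\end{bmatrix},\qquad A_-=\begin{bmatrix}-m&\cos\gamma\\-\cos\gamma&-m\end{bmatrix}.$$
In polar coordinates $(r,\varphi)$, the velocity $(\dot r/r,\dot\varphi)$ equals
$$(\sin(2\varphi-\gamma),\cos(2\varphi-\gamma))\ \text{ under }A_+,\qquad(-m,-\cos\gamma)\ \text{ under }A_-.\tag{19}$$
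Start from $v_0=(1,0)$. The flow of $A_+$ reaches the angle $\varphi$ at time $T_+(\varphi)$, with $\log r=G_+(\varphi)$. Switching then to $A_-$ returns it to the first axis at time $T(\varphi)$, with $\log r=G(\varphi)$. Since $A_+^2=I$, we also have
$$e^{tA_+}v_0=(\cosh t-m\sinh t,\ \cos\gamma\sinh t).\tag{20}$$

The next lemma shows that these motions are the worst possible in every dimension. Searching for a most destabilizing switching law is a classical idea in absolute stability [16].

**Lemma 4.** *Let $\dot e=A(t)e$ with measurable $A(t)\in\mathcal A(2m,1,\mathcal N)$, and let $e(0)\in\mathcal N$ be a unit vector. Then:*

*(i) $|e(\tau)|^2\le\cosh2\tau-m\sinh2\tau$.*

*(ii) $|\Pi e(\tau)|\le\cosh\tau-m\sinh\tau$.*

*(iii) If $e(\tau)\in\mathcal N$, then $\log|e(\tau)|\le G(T^{-1}(\tau))$.*

*Proof.* Write $|\Pi e|=r\cos\varphi$ and $|(I-\Pi)e|=r\sin\varphi$, with $r>0$ and $\varphi\in[0,\pi/2]$. Both $r$ and $\varphi$ are Lipschitz on $[0,\tau]$. Put $X=\dot r/r$ and $Y=\dot\varphi$. Since $|\dot e|\le r$, we have $X^2+Y^2\le1$ almost everywhere.

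When $\varphi<\pi/2$, let $v=\Pi e/|\Pi e|$. The component of $A^\top v$ along $v$ is at most $-m$. Since $|A^\top v|\le1$, its component in $\mathcal N^\perp$ has norm at most $\cos\gamma$. Hence
$$\frac{\mathrm d}{\mathrm dt}|\Pi e|=\langle A^\top v,e\rangle\le r(-m\cos\varphi+\cos\gamma\sin\varphi).$$
Dividing by $r\cos\varphi$ gives
$$X-\lambda_0(\varphi)\le Y\tan\varphi.\tag{21}$$

We claim that, for $\varphi<\varphi_\infty$ and $\lambda\in[\lambda_0(\varphi),1]$,
$$X-\lambda\le Y\,\frac{\sin(2\varphi-\gamma)-\lambda}{\cos(2\varphi-\gamma)},\qquad X-\lambda\le Y\,\frac{\lambda+m}{\cos\gamma}.\tag{22}$$
Both inequalities are affine in $\lambda$, and both reduce to (21) at $\lambda=\lambda_0(\varphi)$. It remains to check $\lambda=1$.

The boundary line of (21) meets the unit circle at the two points (19). One lies in the open upper half-plane and the other in the open lower half-plane. The point $(1,0)$ violates (21). So $(X,Y)$ lies in the convex hull of the arc that joins the two points through $(-1,0)$. At $\lambda=1$, each boundary line in (22) passes through $(1,0)$ and one endpoint of this arc. The whole arc therefore lies on the same side as $(-1,0)$, where (22) holds. This proves the claim.

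We now choose $\bar\varphi$ and $\varepsilon$. If $\max_{[0,\tau]}\varphi<\varphi_\infty$, let $\bar\varphi$ be this maximum and $\varepsilon=0$. Otherwise, take any $\bar\varphi\in(0,\varphi_\infty)$ and $\varepsilon=1-\lambda_0(\bar\varphi)$; this tends to $0$ as $\bar\varphi\uparrow\varphi_\infty$. Put $\psi=\min\{\varphi,\bar\varphi\}$, and let $\lambda\in[\lambda_0(\bar\varphi),1]$.

Integrate the first inequality in (22) up to the first time at which $\varphi=\bar\varphi$. After that time, use the second inequality where $\varphi\le\bar\varphi$. Where $\varphi>\bar\varphi$, use $\dot\psi=0$ and $X-\lambda\le\varepsilon$. The result is
$$\log r(\tau)\le G_+(\bar\varphi)+\lambda\big(\tau-T_+(\bar\varphi)\big)-\big(\bar\varphi-\psi(\tau)\big)\frac{\lambda+m}{\cos\gamma}+\varepsilon\tau.\tag{23}$$

For (i), take $\lambda=\sin(2\bar\varphi-\gamma)$ and drop the third term, which is nonpositive. By (18), the first two terms are a tangent line of a convex function. So $\log r(\tau)\le G_+(T_+^{-1}(\tau))+\varepsilon\tau$.

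For (ii), take $\lambda=\lambda_0(\bar\varphi)$, so that $(\lambda+m)/\cos\gamma=\tan\bar\varphi$. Concavity of $\log\cos$ gives
$$\log\cos\varphi(\tau)\le\log\cos\psi(\tau)\le\log\cos\bar\varphi+(\bar\varphi-\psi(\tau))\tan\bar\varphi.$$
Add this to (23) and use (18). This yields $\log|\Pi e(\tau)|\le(G_++\log\cos)(T_+^{-1}(\tau))+\varepsilon\tau$.

For (iii), take the same $\lambda$ and use $\psi(\tau)=0$. The right side of (23) becomes
$$G(\bar\varphi)+\lambda_0(\bar\varphi)(\tau-T(\bar\varphi))+\varepsilon\tau\le G(T^{-1}(\tau))+\varepsilon\tau.$$

Let $\varepsilon\to0$ in each case. The bounds for (i) and (ii) are the values along (20), which gives the stated formulas. ∎

We now prove the three parts of the theorem. In (14), we have $\|\Phi\|\le e^\tau$ and $\|\Gamma\|\le\Gamma_0:=\tau e^\tau L_u$.

**Part 1.** The bound in Lem. 4(i) is less than $1$ exactly when $\tanh\tau<m$. Let $\tau<\tau_{\rm I}$. By homogeneity and continuity, it suffices to consider $|e|=1$. Put $\sigma^2=|w|^2+|Ce+Dw|^2$, and fix a small $\delta>0$.

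If $\sigma\le\delta$, then (2) gives $A(t)\in\mathcal A(\kappa-\delta^2-2L_u\delta,\,1,\,\mathrm{span}\,e)$ for all $t$. Apply Lem. 4(i) to this one-dimensional subspace. For sufficiently small $\delta$, it gives $|\Phi e|+\Gamma_0\delta\le\sqrt\eta$ with a uniform $\eta<1$. If $\sigma>\delta$, then $|e^+|\le(e^\tau/\delta+\Gamma_0)\sigma$. Together, the two cases prove (3) with $\tilde P=P$, and also (5).

For $\tau>\tau_{\rm I}$, build $A_+$ with some $m'\in(m,\tanh\tau)$ in place of $m$. Let $U_d$ be the rotation by the angle $d$. Take $f=U_dA_+U_d^\top x$, and let the output be the projection of $x$ onto the line orthogonal to $U_dv_0$. Ass. 1 holds by (15). Choose $d_k$ so that $x_k$ is parallel to $U_{d_k}v_0$. Then all outputs vanish, while each step multiplies $|x_k|^2$ by $\cosh2\tau-m'\sinh2\tau>1$. Comparing with the zero trajectory shows that the model is undetectable.

**Part 2.** The bound in Lem. 4(ii) is less than $1$ exactly when $\tanh(\tau/2)<m$. Let $\tau<\tau_{\rm II}$ and $\mathcal N=\ker C$, and define
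$$\|e\|_{\tilde P}^2=|\Pi e|^2+\varepsilon|(I-\Pi)e|^2.$$
For small $\varepsilon$, there is a uniform $\eta_0<1$ with $\|\Phi v\|_{\tilde P}^2\le\eta_0\|v\|_{\tilde P}^2$ for all $v\in\mathcal N$. Write
$$e^+=\Phi\Pi e+\Phi(I-\Pi)e+\Gamma w.$$
Since $C$ is injective on $\mathcal N^\perp$, the last two terms are bounded by a constant times $|w|+|Ce+Dw|$. Young's inequality now gives (3).

For $\tau>\tau_{\rm II}$, choose $m'\in(m,\tanh(\tau/2))$ and take
$$f=\begin{bmatrix}-m'&\sqrt{1-m'^2}\,\sin d\\\sqrt{1-m'^2}\,\sin d&m'\end{bmatrix}x,\qquad y=x_2.$$
This system lies in $\Sigma(\kappa,1)$ by (15). By (20), the images of $v_0$ for $d=\pm\pi/2$ have midpoint $(\cosh\tau-m'\sinh\tau)v_0$, and this factor exceeds $1$. But (3) would make both images, and hence their midpoint, shorter than $v_0$ in the $\tilde P$-norm. So the DT LMI is infeasible.

**Part 3.** Let $\mathcal T$ be the set of time-$\tau$ transition matrices generated by measurable $A(t)\in\mathcal A(\kappa,1,\ker C)$. It is compact, since these coefficient functions form a weak-$*$ compact set on which the transition matrix depends continuously. For $\tau<\tau_{\rm III}$, we have $G(T^{-1}(\tau))<0$. Lem. 4(iii) and Lem. 2 then give exponential i-IOSS.

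Now let $\tau>\tau_{\rm III}$. By continuity, there are $\kappa'>\kappa$ and $L'<1$ with $\tau>\tau_{\rm III}(\kappa',L')$. Build $A_\pm$ with $m=\kappa'/(2L')$ and multiply them by $L'$. They then lie in $\mathcal A(\kappa',L',\mathrm{span}\,v_0)$. One switch from $A_+$ to $A_-$, at a suitable time $t_0\in(0,\tau)$, takes $v_0$ to $\lambda v_0$ at time $\tau$, with $\lambda>1$.

By (19), the final angle is strictly increasing in the switching time. It therefore has opposite signs at the ends of a small interval around $t_0$, and we may assume that the final norm exceeds $1$ throughout this interval. Extend the switching laws $\tau$-periodically and mollify them. The coefficients stay in the convex set $\mathcal A(\kappa',L',\mathrm{span}\,v_0)$, and both properties persist for a narrow mollifier. By the intermediate value theorem, one of the smooth laws has final angle zero and final norm above $1$. Lem. 3 gives an undetectable discretization.

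**Asymptotics.** As $\gamma\to0$, we have $G(\gamma t)/\gamma^2\to t^2-2t$ and $T(\gamma t)/\gamma\to2t$, locally uniformly in $t$. Hence $\varphi^*\sim2\gamma$ and $L\tau_{\rm III}\sim4\gamma$. Also $L\tau_{\rm I}\sim\gamma$ and $\gamma\sim\kappa/(2L)$, which gives the three stated asymptotics. ∎
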